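\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the Poisson limit for the Chi array of the Gaussian $\beta$-Ensemble at high temperature, with corrected centerings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the extremes of independent variables $\chi(i\beta)$, $1\le i\le n$, converge after rescaling to a Poisson point process in the three regimes considered by Pakzad: $n^{-2}\ll\beta\ll(n\log\log n)^{-1}$, $(n\log\log n)^{-1}\ll\beta\ll n^{-1}$, and $n\beta=2\gamma$ fixed. The proof reduces the problem to the sum of the densities at a single point, which is asymptotically an arithmetic sum in the first regime and a geometric sum in the other two. In the first regime we recover Pakzad's statement unchanged. In the other two we show that the statement is false with the centering printed in his paper, and we prove it with a corrected centering. The restriction $\gamma<1$ is removed.
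\end{abstract}

{\small\noindent\textit{Key words.} Gaussian $\beta$-Ensembles, Poisson statistics, Extreme value theory.\\
\textit{Mathematics Subject Classification.} 60B20, 60F05, 60G70.}

\section{Introduction}

The Gaussian $\beta$-Ensemble is the probability measure on $\R^n$ with density
\begin{equation}\label{ens}
\frac1{Z_{n,\beta}}\exp\Big(-\frac\beta4\sum_{i=1}^n\lambda_i^2\Big)\prod_{i<j}|\lambda_j-\lambda_i|^\beta .
\end{equation}
The values $\beta=1,2,4$ give the spectra of the classical Gaussian matrix ensembles. For every $\beta>0$, Dumitriu and Edelman \cite{DE} realized \eqref{ens} as the eigenvalue density of $\beta^{-1/2}H$, where
\begin{equation}\label{H}
H=\begin{pmatrix}
\mathcal N(0,2)&\chi((n-1)\beta)&&\\
\chi((n-1)\beta)&\mathcal N(0,2)&\ddots&\\
&\ddots&\ddots&\chi(\beta)\\
&&\chi(\beta)&\mathcal N(0,2)
\end{pmatrix}
\end{equation}
has independent entries up to symmetry. At high temperature, when $n\beta$ has a finite limit, the eigenvalues have Poisson statistics in the bulk \cite{BP} and at the edge \cite{Pedge,Lambert}.

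Pakzad \cite{P} studied the extremes of the off-diagonal entries of $H$. Throughout, $\beta=\beta_n>0$, the variables $X_{i,n}\sim\chi(i\beta)$, $1\le i\le n$, are independent, and
\[
\Xi_n:=\sum_{i=1}^n\delta_{a_n(X_{i,n}-b_n)} .
\]
We write $u_n\ll v_n$ for $u_n/v_n\to0$. We write $\Xi_n\Rightarrow\Pi_c$ when $\Xi_n$ converges weakly, for the vague topology, to the Poisson point process with intensity $ce^{-x}\dd x$, both on $\R$ and after restriction to $\R^+$. The statements of \cite{P} concern $\R^+$.

Our purpose is to give a short proof of the two main theorems of \cite{P}. Two of the three centerings printed there have to be changed (Proposition \ref{false}), so we state the theorems in corrected form. The scales $a_n$ and the limiting intensities are those of \cite{P}. The first theorem concerns $n\beta\to0$.

\begin{Th}\label{th1}
\textup{(i)} If $n^{-2}\ll\beta\ll(n\log\log n)^{-1}$, then $\Xi_n\Rightarrow\Pi_{1/4}$ for
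\begin{equation}\label{s1}
a_n=\sqrt{2\log(n^2\beta)},\qquad b_n=a_n-\frac{\log\log(n^2\beta)}{a_n}.
\end{equation}
\textup{(ii)} If $(n\log\log n)^{-1}\ll\beta\ll n^{-1}$, then $\Xi_n\Rightarrow\Pi_1$ for
\begin{equation}\label{s2}
a_n=\sqrt{2\log n},\qquad b_n=a_n+\frac{(\frac{n\beta}2-1)\log\log n-\log\log\log n}{a_n}.
\end{equation}
\end{Th}

The second concerns constant $n\beta=2\gamma$. In \cite{P} it is assumed that $\gamma<1$.

\begin{Th}\label{th2}
Fix $\gamma>0$, let $n\beta=2\gamma$ and put $m=n/(\gamma\log\log n)$. Then $\Xi_n\Rightarrow\Pi_1$ for
\begin{equation}\label{s3}
a_n=\sqrt{2\log m},\qquad b_n=a_n+\frac{(\gamma-1)\log\log m-\log\Gamma(\gamma)}{a_n}.
\end{equation}
\end{Th}

The sequences \eqref{s1} are exactly those of \cite{P}. In place of the centerings in \eqref{s2} and \eqref{s3}, formulas (4) and (5) of \cite{P} give respectively
\begin{align}
\tilde b_n&=a_n+\frac{(-n\beta-1)\log\log n-\log\log\log n}{a_n},\label{old2}\\
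\tilde b_n&=a_n+\frac{(\frac\gamma2-1)\log\log m-\log\big(2^{-\gamma/2}\Gamma(\gamma)\big)}{a_n}.\label{old3}
\end{align}

\begin{Prop}\label{false}
Replace $b_n$ by \eqref{old2} in the setting of Theorem \ref{th1}\textup{(ii)}, or by \eqref{old3} in the setting of Theorem \ref{th2}. Then $\Xi_n(I)\to\infty$ in probability for every bounded interval $I$ of positive length. In particular, $\Xi_n$ has no weak limit on $\R^+$.
\end{Prop}

\begin{rmk}
Both discrepancies come from slips in computation. The term $n\beta\log z$ in \cite[(25)]{P} equals $\frac{n\beta}2\log\log n+o(1)$, which \eqref{old2} does not cancel. In the display following \cite[(32)]{P}, the power $(z^2/2)^{\gamma i/n}$ appears with half its exponent. Pakzad's interpretation of the last regime, that the array behaves like $m$ independent copies of $\chi(2\gamma)$, is correct. Lemma \ref{geom} shows that it also applies to Theorem \ref{th1}(ii).
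\end{rmk}

The consequences drawn in \cite{P} remain valid.

\begin{cor}
In each case of Theorems \ref{th1} and \ref{th2}, with limit $\Pi_c$,
\[
\p\Big(a_n\big(\max_{i\le n}X_{i,n}-b_n\big)\le x\Big)\longrightarrow\exp(-ce^{-x}),\qquad x\in\R .
\]
Moreover, for every $\varepsilon>0$, with probability tending to $1$,
\[
2-\varepsilon\le\frac{\lambda_{\max}(H)}{\sqrt{\log n}}\le2+2\sqrt2+\varepsilon .
\]
\end{cor}

\begin{proof}
The first claim is formula \eqref{laplace} below, with $f$ equal to $+\infty$ on $(x,\infty)$ and to $0$ elsewhere, since the proofs of the theorems show that $\rho_n\to c$. For the second we argue as in \cite{P}. The Rayleigh quotient and Gershgorin's theorem give
\[
\max_iH_{ii}\le\lambda_{\max}(H)\le\max_iH_{ii}+2\max_iH_{i,i+1}.
\]
The maximum of $n$ independent $\mathcal N(0,2)$ variables is $(2+o(1))\sqrt{\log n}$ in probability. By the first claim, $\max_iH_{i,i+1}\le b_n+1\le(\sqrt2+o(1))\sqrt{\log n}$ with probability tending to $1$.
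\end{proof}

The only earlier treatment of this array that we know of is \cite{P}, which works with tail probabilities. It uses two-sided bounds on the incomplete Gamma function, a closed formula for $\sum_{i\le n}iu^i$ and its second order expansion, a separate cut-off argument when $n\beta=2\gamma$, and two negligibility lemmas. We work with densities and need none of these. All the rescaled densities have the same limiting shape $e^{-x}$, so only the sum of their heights matters. In the first regime this sum reduces to $1+2+\dots+n$. In the other two it becomes a geometric series when read backwards from $i=n$, and the error is controlled by the Lipschitz continuity of $1/\Gamma$.

The general tools are classical. Poisson limits for independent negligible arrays go back to Grigelionis \cite{G}, and our use of the Laplace functional is that of \cite[Proposition 3.21]{R}. For Gamma arrays whose shape parameter is constant along each row, Bose, Dasgupta and Maulik \cite[Lemma 2.1]{BDM} reduce the law of the maximum to the density at the threshold. Proposition \ref{tool} is a point process version of that reduction, with a shape that varies along the row.

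Section \ref{sec2} contains the reduction. Theorem \ref{th1} is proved in Section \ref{sec3}, and Theorem \ref{th2} and Proposition \ref{false} in Section \ref{sec4}.

\section{Poisson limit}\label{sec2}

We use one standard fact \cite[Propositions 3.6 and 3.19]{R}. Point processes $\Xi_n$ on $\R$, or on $\R^+$, converge weakly to the Poisson point process with Radon intensity $\mu$ if and only if
\[
\E e^{-\Xi_n(f)}\longrightarrow\exp\Big(-\int(1-e^{-f})\dd\mu\Big)
\]
for every continuous $f\ge0$ with compact support. Here $\Xi_n(f)=\int f\dd\Xi_n$.

Let $g_\alpha(s)=s^{\alpha-1}e^{-s}/\Gamma(\alpha)$, so that $\chi(2\alpha)$ has density $y\,g_\alpha(y^2/2)$ on $y>0$. We often drop the index $n$, and we set
\[
h=\frac\beta2,\qquad\gamma=nh,\qquad t=\frac{b^2}2,\qquad\rho_n=\sum_{i=1}^ng_{ih}(t).
\]
Thus $\gamma$ may depend on $n$.

\begin{Prop}\label{tool}
Suppose that $n\beta$ is bounded and that $a_n\sim b_n\to\infty$. For every Borel function $f:\R\to[0,\infty]$ that vanishes on some half-line $(-\infty,-A)$, $A>0$,
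\begin{equation}\label{laplace}
-\log\E e^{-\Xi_n(f)}=\rho_n\big(J+o(1)\big),\qquad J:=\int_\R(1-e^{-f(x)})e^{-x}\dd x .
\end{equation}
Consequently, if $\rho_n\to c\in(0,\infty)$, then $\Xi_n\Rightarrow\Pi_c$. If $\rho_n\to\infty$, then $\Xi_n(I)\to\infty$ in probability for every bounded interval $I$ of positive length.
\end{Prop}

\begin{proof}
Substituting $y=b+x/a$, we find that the density of $a(X_{i,n}-b)$ at $x>-ab$ is $g_{ih}(t)\,w_i(x)$, where
\[
w_i(x)=\frac ba\Big(1+\frac x{ab}\Big)^{i\beta-1}\exp\Big(-\frac bax-\frac{x^2}{2a^2}\Big).
\]
Since $i\beta$ is bounded, $\max_i|w_i(x)-e^{-x}|\to0$ for each $x$. For large $n$, the $w_i$ are uniformly bounded on $[-A,0]$, and for $x\ge0$ the inequality $1+u\le e^u$ gives
\[
w_i(x)\le\frac ba\exp\Big(\frac{n\beta}{ab}x-\frac bax\Big)\le2e^{-x/2}.
\]
By dominated convergence, uniformly in $i\le n$,
\[
p_i:=\E\big[1-e^{-f(a(X_{i,n}-b))}\big]=g_{ih}(t)\big(J+o(1)\big).
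\]
As $1/\Gamma$ is bounded on bounded intervals, $\max_ip_i=O(t^\gamma e^{-t})\to0$. By independence,
\[
-\log\E e^{-\Xi_n(f)}=-\sum_{i=1}^n\log(1-p_i)=(1+o(1))\sum_{i=1}^np_i,
\]
which proves \eqref{laplace}.

If $\rho_n\to c$, apply the criterion above, extending test functions on $\R^+$ by zero. If $\rho_n\to\infty$, take $f=\mathbf 1_I$. Then $J>0$, so $\E e^{-\Xi_n(I)}\to0$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{sec3}

All the sequences in the introduction have the form
\begin{equation}\label{form}
a=\sqrt{2L},\qquad b=a+\frac da,\qquad\text{with } L\to\infty\text{ and } d=O(\log L).
\end{equation}
For such sequences,
\begin{equation}\label{t}
a\sim b\to\infty,\qquad t=L+d+\frac{d^2}{4L}\sim L,\qquad e^{-t}\sim e^{-L-d}.
\end{equation}
So Proposition \ref{tool} applies, and it remains to find the limit of $\rho_n$. One lemma covers both the second and the third regime.

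\begin{lem}\label{geom}
Suppose that $\gamma$ is bounded, that $\gamma\log\log n\to\infty$, and that \eqref{form} holds with $L\sim\log n$. Then, with $m=n/(\gamma\log\log n)$,
\begin{equation}\label{rho}
\rho_n\sim m\,g_\gamma(t)\sim\frac{m\,L^{\gamma-1}e^{-L-d}}{\Gamma(\gamma)} .
\end{equation}
\end{lem}

\begin{proof}
Put $r(\alpha)=1/\Gamma(\alpha)=\alpha/\Gamma(1+\alpha)$ for $\alpha>0$, and $r(\alpha)=0$ for $\alpha\le0$. This function is Lipschitz on $(-\infty,\sup_n\gamma]$, so $r(\gamma-jh)=r(\gamma)+O(jh)$ uniformly in $j\ge0$ and $n$. With $q=t^{-h}<1$ and $j=n-i$,
\[
\rho_n=t^{\gamma-1}e^{-t}\sum_{j\ge0}r(\gamma-jh)\,q^j
=\frac{t^{\gamma-1}e^{-t}}{1-q}\Big(r(\gamma)+O\Big(\frac h{1-q}\Big)\Big),
\]
where we used $\sum_{j\ge0}jq^j\le(1-q)^{-2}$. Since $h\log t\sim1/m\to0$, we have $1-q\sim1/m$. The error term is therefore $O(hm)=O(1/\log\log n)=o(\gamma)$, and this is $o(r(\gamma))$ because $\gamma/r(\gamma)=\Gamma(1+\gamma)$ is bounded. This proves the first equivalence. The second follows from \eqref{t}.
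\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(i) Here $L=\log(n^2\beta)$ and $d=-\log L$, so \eqref{t} gives $e^{-t}/t\sim1/(n^2\beta)$. Since $L\le\log n$ for large $n$, both $\gamma$ and $\gamma\log t$ tend to $0$. Hence $t^{ih}/\Gamma(1+ih)\to1$ uniformly in $i\le n$, and
\begin{equation}\label{arith}
\rho_n=\frac{e^{-t}}t\sum_{i=1}^nih\,\frac{t^{ih}}{\Gamma(1+ih)}\sim\frac1{n^2\beta}\cdot\frac\beta2\cdot\frac{n(n+1)}2\longrightarrow\frac14 .
\end{equation}

(ii) Here $L=\log n$ and $d=(\gamma-1)\log L-\log\log L$, with $\gamma\to0$ and $\gamma\log\log n\to\infty$. By Lemma \ref{geom},
\[
\rho_n\sim\frac{m\log L}{n\,\Gamma(\gamma)}=\frac1{\Gamma(1+\gamma)}\longrightarrow1 .
\]
In both cases Proposition \ref{tool} concludes the proof.
\end{proof}

\begin{rmk}
The boundary between (i) and (ii), which is not treated in \cite{P}, follows in the same way. Suppose that $\frac{n\beta}2\log\log n\to s\in(0,\infty)$, and use the sequences \eqref{s1}. Then $\gamma\to0$ and $\gamma\log t\to s$, so $t^{ih}/\Gamma(1+ih)\sim e^{si/n}$ uniformly in $i$. The sum in \eqref{arith} becomes a Riemann sum, and $\Xi_n\Rightarrow\Pi_c$ with $c=\frac12\int_0^1ue^{su}\dd u$.
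\end{rmk}

\section{Proof of Theorem \ref{th2}}\label{sec4}

\begin{proof}[Proof of Theorem \ref{th2}]
The sequences \eqref{s3} have the form \eqref{form} with $L=\log m\sim\log n$ and $d=(\gamma-1)\log L-\log\Gamma(\gamma)$. Lemma \ref{geom} applies, and the right-hand side of \eqref{rho} equals $1$. Proposition \ref{tool} gives $\Xi_n\Rightarrow\Pi_1$.
\end{proof}

The same formula settles the case of the centerings printed in \cite{P}.

\begin{proof}[Proof of Proposition \ref{false}]
Passing from \eqref{s2} to \eqref{old2}, or from \eqref{s3} to \eqref{old3}, leaves $L$ unchanged and replaces $d$ by $d-\Delta$, where respectively
\[
\Delta=\frac32\,n\beta\log\log n\qquad\text{or}\qquad\Delta=\frac\gamma2\log\Big(\frac{\log m}2\Big).
\]
In both cases $\Delta=O(\log L)$ and $\Delta\to+\infty$. Lemma \ref{geom} therefore still applies and gives $\rho_n\sim e^\Delta\to\infty$. The claim follows from the last assertion of Proposition \ref{tool}.
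\end{proof}

\end{document}
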